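\documentclass[11pt]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\def\G{\mathcal{G}}
\def\P{\mathcal{P}}
\def\Q{\mathcal{Q}}
\def\T{\mathcal{T}}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Aff{\mathsf{H}}
\def\TV{\mathsf{TV}}
\def\rs{r_{\rm std}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\erf}{erf}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\begin{frontmatter}
\title{Sharp decay rates for the Mori-Zwanzig memory of deep neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how fast the Mori-Zwanzig (MZ) memory of a noisy deep neural network decays in the worst case over the weights. For arbitrary transfer functions with values in a cube we obtain an exact formula for the rate. It replaces the sufficient condition for fading memory of Venturi and Li by a necessary and sufficient one. For standard layers $\varphi(Wx+c)$ with $N$ neurons, the memory can decay much faster than single-layer contraction estimates predict. For the projection onto constants and a class of noises with i.i.d.\ components of standard deviation $\sigma$, we prove that the worst-case rate is $\erf(\sqrt{N/2}/\sigma)+o(1)$ as $N\to\infty$. In particular, the amplitude of uniform noise that enforces a prescribed rate is of order $\sqrt N$, with an explicit optimal constant, whereas earlier bounds require order $N$. We also give two-sided bounds at finite width, and bounds for projections of higher degree.
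\end{abstract}
\end{frontmatter}

\section{Introduction}

A deep neural network can be studied as a dynamical system in which the layer index plays the role of time \cite{E}. Starting from this viewpoint, Venturi and Li \cite{VL} derived Mori-Zwanzig (MZ) equations for networks with additive noise. The influence of distant layers in these equations is carried by a memory operator $\Phi(n,m)$. Their main result is a condition on the noise that gives $\|\Phi(n,0)\|^2\le\kappa^n$ for all weights. If each layer has $N$ neurons and noise uniform in $[-b,b]^N$, the condition reads $(1+1/b)^N-1\le\kappa$, so $b$ must be at least about $N/\log(1+\kappa)$. The alternative considered in \cite{VL} is an amplitude that grows with the layer index.

Loss of memory in noisy networks has also been studied through Doeblin conditions \cite{MS,BRS}, and through Dobrushin's coefficient \cite{D} and strong data processing inequalities \cite{PW1,PW2,ZZMW,HG}. In MZ terms, these contraction bounds concern the projection onto constants. For Gaussian noise of variance $\sigma^2$ the worst-case Dobrushin coefficient of one layer is $\erf(\sqrt{N/2}/\sigma)$. For uniform noise it is $1-(1-1/b)^N$, which again requires $b$ of order $N$ for a prescribed rate. Exponential decay of the MZ orthogonal dynamics with finite-rank projections has been obtained for a given hypocoercive diffusion \cite{Z}, a setting with no supremum over weights.

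In this paper we compute the worst-case decay rate itself. For arbitrary transfer functions it equals a Dobrushin-type coefficient in which the projection acts on the noise density (Theorem \ref{thm:exact}). The accompanying bound contains the theorem of \cite{VL}. Our main result, Theorem \ref{thm:main}, concerns standard layers $\varphi(Wx+c)$ and the projection onto constants. For a class of bounded noises that includes the uniform one, the worst-case rate is
\[
\erf\big(\sqrt{N/2}/\sigma\big)+o(1),\qquad N\to\infty,
\]
where $\sigma$ is the standard deviation of each noise component. Thus the Gaussian formula holds over many layers even when the coefficient of one layer tends to one. The reason is that noise hides most neurons of a layer, and the remaining ones see the preceding layer only through a linear map of low rank.

Section \ref{sec:setting} recalls the memory operator, and section \ref{sec:general} treats arbitrary transfer functions. In section \ref{sec:marginals} we prove two estimates for low-dimensional marginals of the noise, which we apply to standard layers in section \ref{sec:standard}. Section \ref{sec:summary} collects the conclusions. An appendix contains elementary facts on one-dimensional densities.

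\section{The memory operator of a stochastic neural network}
\label{sec:setting}

Conditional expectations travel from the output to the input, so we number the layers from the output. Layer $m$ here is layer $L-m$ in \cite{VL}. The network is
\[
X_{m-1}=F_m(X_m)+\xi_m,\qquad m=L,\ldots,1 .
\]
The transfer functions $F_m$ are Borel, with values in $K=[-1,1]^N$. The $\xi_m$ are independent of each other and of the input, and have compactly supported densities $\rho_m\in L^2(\R^N)$. We set $\rho_m^a=\rho_m(\cdot-a)$ and $\Omega_{m-1}=K+\operatorname{supp}\rho_m$. The compact input domain is $\Omega_L$, and $\lambda$ is Lebesgue measure.

Let $D_m\subseteq\Omega_m$ be sets of positive measure such that $\rho_m^a$ vanishes a.e.\ outside $D_{m-1}$ for all $a\in F_m(D_m)$. One may take the range of $X_m$, as in \cite{VL}, or $\Omega_m$ itself. The composition operator $\G_m:L^2(D_{m-1})\to L^2(D_m)$ is
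\[
\G_m v(x)=\langle\rho_m^{F_m(x)},v\rangle .
\]
By a \emph{Mori projection} we mean a finite-rank orthogonal projection $\P_m$ in $L^2(D_m)$ with $\P_m1=1$. With $\Q_m=I-\P_m$, the memory operator is
\[
\Phi(n,m)=\Q_n\G_n\cdots\Q_{m+1}\G_{m+1},\qquad \Phi(n,n)=I .
\]
The conditional expectations $q_m(x)=\E[q_0(X_0)\,|\,X_m=x]$ satisfy $q_m=\P_mq_m+\Q_m\G_mq_{m-1}$. Iterating $j$ times gives the MZ equation
\begin{equation}\label{MZ}
q_{n+1}=\G_{n+1}\sum_{m=n-j+1}^{n}\Phi(n,m)\P_mq_m+\G_{n+1}\Phi(n,n-j)q_{n-j}.
\end{equation}
The fading memory theorem of \cite[Theorems 3 and 6]{VL} is the estimate
\begin{equation}\label{VL}
\|\Phi(n,m)\|^2\le\prod_{j=m+1}^n\kappa_j,\qquad
\kappa_j=\lambda(\Omega_j)\left(\|\rho_j\|_2^2-\frac1{\lambda(\Omega_{j-1})}\right).
\end{equation}

\section{The decay rate for arbitrary transfer functions}
\label{sec:general}

\subsection{A projected Dobrushin coefficient}

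The bound \eqref{VL} estimates each factor $\Q_j\G_j$ in $L^2$. We instead move $\Q_j$ onto the density $\rho_{j+1}$ and follow oscillations, $\osc\phi=\sup\phi-\inf\phi$, as in Dobrushin's argument \cite{D}. Define
\[
\theta_j=\frac12\sup_{a,a'\in F_{j+1}(D_{j+1})}\big\|\Q_j(\rho_{j+1}^a-\rho_{j+1}^{a'})\big\|_{L^1(D_j)},\qquad
\Delta_j=\sup_{a,a'\in K}\|\rho_j^a-\rho_j^{a'}\|_2 .
\]

\begin{proposition}\label{prop:bound}
For all Mori projections and all $n>m$,
\[
\|\Phi(n,m)\|\le\frac12\lambda(D_n)^{1/2}\Delta_{m+1}\prod_{j=m+1}^{n-1}\theta_j\le\prod_{j=m+1}^n\kappa_j^{1/2}.
\]
\end{proposition}

\begin{proof}
Let $\phi_j(a)=\langle\rho^a_{j+1},\Phi(j,m)v\rangle$ for $a\in F_{j+1}(D_{j+1})$. Then $\osc\phi_m\le\Delta_{m+1}\|v\|_2$. For $j>m$ and any constant $c$ we have $\Phi(j,m)v=\Q_j(\phi_{j-1}\circ F_j-c)$, and hence
\[
\phi_j(a)-\phi_j(a')=\big\langle\Q_j(\rho_{j+1}^a-\rho_{j+1}^{a'}),\ \phi_{j-1}\circ F_j-c\big\rangle .
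\]
Take for $c$ the midpoint of the range of $\phi_{j-1}$. This gives $\osc\phi_j\le\theta_j\osc\phi_{j-1}$ and $\|\Phi(n,m)v\|_2\le\frac12\lambda(D_n)^{1/2}\osc\phi_{n-1}$, which prove the first inequality.

By Cauchy-Schwarz, $\theta_j\le\frac12\lambda(D_j)^{1/2}\Delta_{j+1}$. The middle expression is therefore at most $\prod_{j=m+1}^n\frac12\lambda(\Omega_j)^{1/2}\Delta_j$. In $L^2(\Omega_{j-1})$, every $\rho_j^a$ has squared distance $\kappa_j/\lambda(\Omega_j)$ from the constant $1/\lambda(\Omega_{j-1})$. Thus $\Delta_j^2\le4\kappa_j/\lambda(\Omega_j)$.
\end{proof}

From now on all layers have the same density $\rho$, the same domain $D_m=\Omega=K+\operatorname{supp}\rho$ and the same projection $\P$. (A different input domain changes only the factor $\lambda(D_n)^{1/2}$.) Put
\[
\theta(\P)=\frac12\max_{a,a'\in K}\|\Q(\rho^a-\rho^{a'})\|_{1},\qquad
\Gamma=\frac12\lambda(\Omega)^{1/2}\max_{a,a'\in K}\|\rho^a-\rho^{a'}\|_2 .
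\]
The maxima exist because $a\mapsto\rho^a$ is continuous into $L^2$. We keep the notation
\[
\phi_j(a)=\langle\rho^a,\Phi(j,0)v\rangle,\qquad a\in K .
\]
The preceding proof shows that
\begin{equation}\label{reduce}
\osc\phi_{n-1}\le c\,\osc\phi_0\ \text{ for all }v\quad\Longrightarrow\quad\|\Phi(n,0)\|\le c\,\Gamma .
\end{equation}
The \emph{worst-case rate} is
\begin{equation}\label{rate}
r(\P)=\lim_{n\to\infty}\ \sup_{F_1,\ldots,F_n}\|\Phi(n,0)\|^{1/n},
\end{equation}
where the limit exists by submultiplicativity.

\begin{theorem}\label{thm:exact}
For every Mori projection, $r(\P)=\theta(\P)$. The memory operator tends to zero uniformly over all transfer functions if and only if $\theta(\P)<1$. Moreover, $\theta(\P)\to0$ along any sequence of Mori projections that converges strongly to the identity.
\end{theorem}

\begin{proof}
Proposition \ref{prop:bound} gives $\|\Phi(n,0)\|\le\Gamma\theta(\P)^{n-1}$. Conversely, if $F=a$ on a Borel set $E$ and $F=a'$ elsewhere, then
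\begin{equation}\label{rankone}
\Q\G v=\langle\rho^a-\rho^{a'},v\rangle\,\Q1_E .
\end{equation}
Let $a,a'$ attain $\theta(\P)$, and put $g=\Q(\rho^a-\rho^{a'})$ and $E=\{g>0\}$. Since $\int g=0$, the operator \eqref{rankone} has the eigenvalue $\langle g,1_E\rangle=\frac12\|g\|_1=\theta(\P)$. Repeating this layer gives $\|\Phi(n,0)\|\ge\theta(\P)^n$. Finally, strong convergence of orthogonal projections is uniform on the compact set $\{\rho^a:a\in K\}\subset L^2(\Omega)$, and $\lambda(\Omega)<\infty$.
\end{proof}

\noindent{\bf Remark:} However weak the noise, a Legendre projection of high enough degree therefore achieves any prescribed positive rate, for all weights at once. The bound \eqref{VL} does not improve with the projection.

\subsection{Standard layers and the majority network}

A \emph{standard layer} is a map $F(x)=\varphi(Wx+c)$, where $W$ is any $N\times N$ matrix, $c\in\R^N$, and $\varphi:\R\to[-1,1]$ is any Borel function acting componentwise. Let $\rs(\P)$ be the rate \eqref{rate} restricted to standard layers. All our lower bounds on $\rs$ come from the next lemma, so they persist if $\varphi=\tanh$ is imposed. The lemma uses majority voting, the classical way to store a bit in noise \cite{vN}. Let $e=(1,\ldots,1)$ and $E_+=\{x:e\cdot x>0\}$.

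\begin{lemma}\label{lem:maj}
For every Mori projection, $\rs(\P)\ge|\langle\rho^e-\rho^{-e},\Q1_{E_+}\rangle|$.
\end{lemma}

\begin{proof}
The layers $F^\Lambda(x)=\tanh(\Lambda\,e\cdot x)\,e$ converge a.e., as $\Lambda\to\infty$, to the map $F$ equal to $e$ on $E_+$ and to $-e$ elsewhere. Their composition operators converge in norm, since $\int_\Omega\|\rho^{F^\Lambda(x)}-\rho^{F(x)}\|_2^2\,dx\to0$ by dominated convergence. Apply \eqref{rankone} for each fixed $n$.
\end{proof}

\noindent{\em An example:} Let the noise be uniform in $[-b,b]^N$ with $b\ge1$, and let $\P^{(0)}$ denote the projection onto constants. Then
\[
\kappa_j=(1+1/b)^N-1,\qquad \theta(\P^{(0)})=1-(1-1/b)^N,\qquad \Gamma^2=\tfrac12(1+1/b)^N\theta(\P^{(0)}).
\]
The functions $g=\rho^e-\rho^{-e}$ and $w=1_{E_+}-\frac12$ have mean zero, $\langle g,w\rangle\ge0$ and $\|g\|_2\|w\|_2=\Gamma$. If $\P$ projects onto the span of $1$ and $g/\|g\|_2-w/\|w\|_2$, then $\langle g,\Q w\rangle=\frac12(\langle g,w\rangle+\Gamma)$. Hence $\rs(\P)\ge\Gamma/2>1$ whenever $1\le b\le N/4$. A theorem that covers \emph{all} Mori projections thus needs $b$ of order $N$, even for $\tanh$ networks. To go below this order we must specify the projection.

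\section{Low-dimensional marginals of the noise}
\label{sec:marginals}

In the rest of the paper $\xi=b\zeta$, where the components of $\zeta$ are i.i.d.\ with a fixed density $f$. We assume that $f$ has mean zero, vanishes outside $[-1,1]$, has finite total variation $V$ on $\R$, and is bounded away from zero on compact subsets of $(-1,1)$. We write
\[
s^2=\E\zeta_1^2,\qquad \sigma=sb,\qquad \delta=1/b,\qquad t=\sqrt N/\sigma .
\]
Uniform noise satisfies the assumptions, with $s^2=1/3$.

Let $\TV$ be the total variation distance and $\Aff(g,g')=\int\sqrt{gg'}$ the Hellinger affinity. We apply both to random vectors through their laws. The affinity is jointly concave, is multiplicative on products, and does not decrease under measurable maps. Also,
\begin{equation}\label{hell}
1-\Aff\le\TV\le\sqrt{1-\Aff^2},\qquad
\TV\Big(\bigotimes_i g_i,\bigotimes_i g_i'\Big)^2\le2\sum_i\big(1-\Aff(g_i,g'_i)\big)\le\sum_i\int\frac{(g_i-g_i')^2}{g_i'} .
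\end{equation}

We use two representations of the noise, both justified in \ref{app}.
\begin{enumerate}
\item \emph{Erasure} (compare \cite{PW2}). Suppose $\omega=2V\delta<1$ and $\|h\|_\infty\le\delta$. Let $S$ contain each index independently with probability $\omega$. We can realize $\zeta+h$ so that, given $S$, its components are independent and its law depends only on $(h_i)_{i\in S}$.
\item \emph{Splitting} (Nummelin's device; see \cite{BCP}). For each $\varepsilon>0$ we can write $f=pf_1+(1-p)f_0$ with $0<p<1$ and densities $f_0$, $f_1$ such that $f_1\in C_c^\infty(-1,1)$ and
\begin{gather}
\int_{-1}^1\frac{\big(f_1'(z)+zf(z)/s^2\big)^2}{f(z)}\,dz\le\varepsilon,\label{score}\\
1-\Aff\big(f_1,f_1(\cdot-v)\big)\le Cv^2,\qquad \TV\big(f_j,f_j(\cdot-v)\big)\le C|v|\quad(j=0,1).\label{cost}
\end{gather}
We draw independent Bernoulli$(p)$ labels $\chi_i$, and then $\zeta_i$ with density $f_{\chi_i}$.
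\end{enumerate}
Constants $C$ may change from line to line and depend only on $f$ and the chosen splitting.

\subsection{Overlap of translated marginals}

By \eqref{cost}, a translation has quadratic cost on the coordinates with $\chi_i=1$, and linear cost on the others. If only $A\zeta$ is observed, we may change the translation by any vector in $\ker A$ to lower this cost.

\begin{proposition}\label{prop:overlap}
There are $C,\delta_0>0$, depending only on $f$, such that for every $k\times N$ matrix $A$ and every $h$ with $\|h\|_\infty\le\delta\le\delta_0$,
\[
\Aff\big(A\zeta,A(\zeta+h)\big)\ge\exp\big(-C(N\delta^2+k\delta)\big).
\]
\end{proposition}

\begin{proof}
Fix one splitting. We may assume that the row space $\mathscr U$ of $A$ is nonzero. Let
\[
\tau(\chi)=\min\Big\{\sum_i(1-\chi_i)|v_i|:\ Av=Ah,\ \|v\|_\infty\le4\delta/p\Big\}.
\]
This linear program is feasible, since $v=h$ is admissible. Dualizing the equality constraint gives $\tau=\sup_{u\in\mathscr U}\Psi(u)$, where
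\[
\Psi(u)=u\cdot h-\frac{4\delta}pZ(u),\qquad
Z(u)=\sum_i(|u_i|-1+\chi_i)_+=\sum_i\big[(|u_i|-1)_++\chi_i\min(|u_i|,1)\big].
\]
The function $Z$ is convex, nonnegative and $1$-Lipschitz for the $\ell^1$ norm.

If $\|u\|_1=R$, then $\E Z(u)\ge pR$ and $\sum_i\min(|u_i|,1)^2\le R$. Hoeffding's inequality gives $\Pr(Z(u)\le pR/2)\le e^{-p^2R/2}$. By volume comparison, the sphere $\{u\in\mathscr U:\|u\|_1=R\}$ has a $pR/4$-net in the $\ell^1$ norm with at most $(1+8/p)^k$ points. Outside an event of probability $(1+8/p)^ke^{-p^2R/2}$ we thus have $Z\ge pR/4$, and hence $\Psi\le0$, on the whole sphere. Since $\Psi$ is concave and $\Psi(0)=0$, we then have $\Psi\le0$ outside the sphere too. Inside it, $\Psi\le\delta R$. Therefore
\[
\E\tau\le\delta\int_0^\infty\min\big\{1,(1+8/p)^ke^{-p^2R/2}\big\}\,dR\le Ck\delta .
\]

Let $v=v(\chi)$ be a minimizer. Then $A(\zeta+h)=A(\zeta+v)$. For small $\delta_0$, \eqref{cost} shows that the affinity of $\zeta$ and $\zeta+v$ given $\chi$ is at least
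\[
\prod_{\chi_i=1}(1-Cv_i^2)\prod_{\chi_i=0}(1-C|v_i|)\ge\exp\big(-C(N\delta^2+\tau(\chi))\big).
\]
Apply $A$ and average over $\chi$, using joint concavity and Jensen's inequality.
\end{proof}

\subsection{Replacing translations by linear tilts}

To find the exact constant we compare a translate of $f$ with the \emph{tilted} density
\[
\tilde f_h(z)=(1+hz/s^2)f(z),
\]
which also has mean $h$. Fix $t_0>0$. Whenever the symbol $o(1)$ appears below, we assume that $t\le t_0$, i.e.\ $\delta\le st_0/\sqrt N$, and that $N$ is large. The symbol denotes a quantity bounded by a sequence that tends to zero with $N$ and depends only on $f$ and $t_0$. In this regime $\tilde f_h\ge f/2$ for $|h|\le\delta$.

For $B\subseteq\{1,\ldots,N\}$ and $\|h\|_\infty\le\delta$, let $Y^{h,B}$ have independent components, with density $f(\cdot-h_i)$ for $i\in B$ and $\tilde f_{h_i}$ for $i\notin B$.

\begin{proposition}\label{prop:tilt}
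For every $k\times N$ matrix $A$ with $k\le N^{3/4}$ there is a set $B$, depending only on $A$, such that $|B|\le k\log^4N$ and
\[
\sup_{\|h\|_\infty\le\delta}\TV\big(A(\zeta+h),AY^{h,B}\big)=o(1).
\]
\end{proposition}

\begin{proof}
The distance depends only on the row space of $A$, so we may assume $k\ge1$ and $AA^T=I$. Let $A_i$ be the columns of $A$, and let $\eta=(\log N)^{-2}$.

\emph{Step 1: choice of $B$.} We remove influential columns one at a time, as in outlier removal \cite{DV}. Put
\[
M=N^{-1}I+\sum_{i\notin B}A_iA_i^T .
\]
Start from $B=\emptyset$. While some $i\notin B$ has $A_i^TM^{-1}A_i>\eta$, add it to $B$ and update $M$. Each step multiplies $\det M$ by $1-A_i^TM^{-1}A_i<e^{-\eta}$. The determinant starts at $(1+1/N)^k$ and is never below $N^{-k}$. Hence $|B|\le k\log(N+1)/\eta\le k\log^4N$.

\emph{Step 2: translating only the smooth coordinates.} Fix $\varepsilon>0$ and a corresponding splitting. Let $h_i^\chi=h_i$ for $i\in B$, and $h_i^\chi=\chi_ih_i/p$ for $i\notin B$. The vector
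\[
y=A(h-h^\chi)=\sum_{i\notin B}h_i(1-\chi_i/p)A_i
\]
is a sum of independent centered terms. Thus
\begin{equation}\label{energy}
\E\,y^TM^{-1}y\le\frac{\delta^2}p\sum_{i\notin B}A_i^TM^{-1}A_i\le\frac{k\delta^2}p .
\end{equation}

Set $M_\chi=N^{-1}I+\sum_{i\notin B}\chi_iA_iA_i^T$. We use the matrix Chernoff inequality \cite[Theorem 1.1]{T} in the following form. A sum of independent positive semidefinite $k\times k$ matrices of norm at most $\eta$, whose expectation is $\succeq pI$, is itself $\succeq\frac p2I$ with probability at least $1-ke^{-p/(8\eta)}$. By Step 1 this applies to $M^{-1/2}M_\chi M^{-1/2}$, once the deterministic term is cut into small equal pieces. So $M_\chi\succeq\frac p2M$ with at least that probability.

Let $z=M_\chi^{-1}y$. Define $v'=N^{-1}A^Tz$, and let $v_i=\chi_iA_i\cdot z$ for $i\notin B$ and $v_i=0$ for $i\in B$. Then
\[
A(v+v')=y,\qquad \|v\|_2^2+\|v'\|_1^2\le\|v\|_2^2+N\|v'\|_2^2=y^TM_\chi^{-1}y .
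\]
In particular $A(\zeta+h)=A(\zeta+h^\chi+v+v')$. Since $v$ is supported where $\chi_i=1$, \eqref{hell} and \eqref{cost} bound the distance between $\zeta+v+v'$ and $\zeta$, given $\chi$, by $C(\|v\|_2+\|v'\|_1)$. Averaging over $\chi$ and using \eqref{energy}, we obtain
\begin{equation}\label{step2}
\TV\big(A(\zeta+h),A(\zeta+h^\chi)\big)\le C\delta\sqrt k+ke^{-p(\log N)^2/8}.
\end{equation}

\emph{Step 3: identifying the tilt.} The components of $\zeta+h^\chi$ are independent. Those in $B$ have the same law as in $Y^{h,B}$. For $i\notin B$ the density is
\[
g_i=f+p\big[f_1(\cdot-h_i/p)-f_1\big]=f-h_if_1'+O(h_i^2).
\]
For large $N$ the remainder is supported in a fixed compact subset of $(-1,1)$. Hence \eqref{score} and $\tilde f_{h_i}\ge f/2$ give $\int(g_i-\tilde f_{h_i})^2/\tilde f_{h_i}\le4\varepsilon\delta^2+C\delta^4$. By \eqref{hell},
\begin{equation}\label{step3}
\TV(\zeta+h^\chi,Y^{h,B})^2\le N\delta^2(4\varepsilon+C\delta^2).
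\end{equation}
By \eqref{step2} and \eqref{step3}, the supremum of the distance in the statement over $A$, $h$ and $b$ has limit superior at most $2st_0\sqrt\varepsilon$. The set $B$ does not depend on $\varepsilon$, which is arbitrary.
\end{proof}

\section{Fading memory in networks with standard layers}
\label{sec:standard}

Throughout this section all layers are standard. For bounded Borel $\phi$ on $K$ define
\[
\T_F\phi(a)=\E\,\phi\big(F(a+b\zeta)\big),\qquad a\in K .
\]
This operator fixes constants and does not increase oscillations. For $\P=\P^{(0)}$ we have
\begin{equation}\label{rec0}
\phi_j=\T_{F_j}\phi_{j-1}+\text{constant}.
\end{equation}
The erasure representation, with $h=a/b$, gives
\begin{equation}\label{erase}
\T_F\phi=\E_S\,\phi_S,\qquad \E|S|=2VN\delta,
\end{equation}
where $\phi_S(a)$ depends only on $(a_i)_{i\in S}$ and lies between $\inf\phi$ and $\sup\phi$.

We use the form of the layers only through the following fact. If $\psi$ depends on $k$ coordinates, then
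\begin{equation}\label{ridge}
\psi(F(x))=g(Ax),
\end{equation}
where $A$ consists of the corresponding $k$ rows of $W$, and $g$ takes values in the range of $\psi$.

\subsection{Bounds at finite width}

\begin{theorem}\label{thm:finite}
Let $\P=\P^{(0)}$. There are $C,b_0>0$, depending only on $f$, such that for all $N,n\ge1$ and $b\ge b_0$,
\[
\|\Phi(n,0)\|^2\le\Gamma^2\big(1-e^{-CN/b^2}\big)^{\lfloor(n-1)/2\rfloor}.
\]
Moreover,
\[
1-2e^{-N/(2b^2)}\le\rs(\P^{(0)})\le\big(1-e^{-CN/b^2}\big)^{1/4}.
\]
\end{theorem}

\begin{proof}
Let $a,a'\in K$. We apply \eqref{ridge} to $\phi_S$, and Proposition \ref{prop:overlap} to the translation $(a-a')/b$, whose entries are at most $2\delta$ in absolute value. With \eqref{hell} this gives
\[
|\T_{F'}\phi_S(a)-\T_{F'}\phi_S(a')|\le\big(1-e^{-C(N\delta^2+|S|\delta)}\big)^{1/2}\osc\phi .
\]
The right side is concave in $|S|$, so \eqref{erase} yields
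\[
\osc(\T_{F'}\T_F\phi)\le(1-e^{-CN\delta^2})^{1/2}\osc\phi .
\]
The upper bounds follow from \eqref{rec0} and \eqref{reduce}. Lemma \ref{lem:maj} gives
\begin{equation}\label{lower}
\rs(\P^{(0)})\ge\Pr\big(|\zeta_1+\cdots+\zeta_N|<N/b\big),
\end{equation}
and Hoeffding's inequality completes the proof.
\end{proof}

\noindent{\bf Remark:} For $b_0\le b\le\sqrt N/2$, the logarithm of the memory length $1/(1-\rs)$ is therefore of exact order $N/b^2$. For uniform noise and arbitrary transfer functions it is of order $N/b$, by Theorem \ref{thm:exact}.

\subsection{Comparison with tilted layers}

Let $\beta=b$. If $f$ is uniform we also allow $\beta=b+1$, a choice needed only in section \ref{sec:degree}. For $U\subseteq\{1,\ldots,N\}$ write $a^U=\prod_{i\in U}a_i$. Define
\begin{equation}\label{tilde}
\ell_a=\prod_{i=1}^N\Big(1+\frac{a_i\zeta_i}{\beta s^2}\Big),\qquad
\tilde\T_F\phi(a)=\E\big[\phi(F(\beta\zeta))\,\ell_a\big]=\sum_Uc_U\,(s\beta)^{-|U|}a^U,
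\end{equation}
where $c_U=\E[\phi(F(\beta\zeta))(\zeta/s)^U]$. The variables $(\zeta/s)^U$ are orthonormal, so $\sum_Uc_U^2\le\|\phi\|_\infty^2$. Note also that
\begin{equation}\label{weights}
\sum_{|U|=j}\sigma^{-2|U|}\le\frac{t^{2j}}{j!}.
\end{equation}
We measure the error made in replacing $\T_F$ by $\tilde\T_F$ with the seminorm
\[
[\phi]=\sup_{F\text{ standard}}\|\T_F\phi-\tilde\T_F\phi\|_\infty .
\]
It vanishes on constants. For large $N$ we have $\ell_a\ge0$ and $\E\ell_a=1$, so $[\phi]\le2\|\phi\|_\infty$. The last part of the next lemma says that any two layers make this error small.

\begin{lemma}\label{lem:semi}
The following estimates hold.
\begin{enumerate}
\item[(i)] If $\phi$ depends on at most $N^{1/4}$ coordinates, then $[\phi]\le o(1)\|\phi\|_\infty$.
\item[(ii)] Let $|J|\le N^{1/5}$, and let $c_U(a)$ be Borel functions of $(a_i)_{i\in J}$ with $\sum_Uc_U(a)^2\le1$ for every $a$. Then $\psi(a)=\sum_Uc_U(a)\sigma^{-|U|}a^U$ satisfies $[\psi]=o(1)$.
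\item[(iii)] For all bounded Borel $\phi$ and all $F,F'$, we have $[\T_{F'}\T_F\phi]\le o(1)\|\phi\|_\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let first $\beta=b$ and $h=a/b$. By \eqref{ridge} it suffices to show that $\TV(A(\zeta+h),AY^{h,\emptyset})=o(1)$ when $A$ has rank $k\le N^{1/4}$. This follows from Proposition \ref{prop:tilt}, because
\[
\TV(Y^{h,B},Y^{h,\emptyset})\le\sum_{i\in B}\TV\big(f(\cdot-h_i),\tilde f_{h_i}\big)\le C\delta|B|=o(1).
\]
If $f$ is uniform and $\beta=b+1$, we use this result with amplitude $\beta$. It remains to compare $bA\zeta$ with $\beta A\zeta$. On the range of $A$, the density of $A\zeta$ is even and, by Pr\'ekopa's theorem, log-concave. It is thus nonincreasing along rays from the origin. So the density of $\beta A\zeta$ is at least $(b/\beta)^k$ times that of $bA\zeta$, and the distance is at most $1-(b/\beta)^k\le k\delta=o(1)$.

(ii) Fix $\Lambda>0$. At each $a$, the terms with $|c_U(a)|>\Lambda\sigma^{-|U|}$ contribute at most $\sum_Uc_U(a)^2/\Lambda\le1/\Lambda$ in absolute value. Discard them. What remains of the term $U$ is bounded by $\Lambda\sigma^{-2|U|}$ and depends only on the coordinates in $J\cup U$. Part (i) applies to it when $|U|\le N^{1/5}$. By \eqref{weights},
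\[
[\psi]\le\frac2\Lambda+o(1)\,\Lambda e^{t_0^2}+2\Lambda\sum_{j>N^{1/5}}\frac{t_0^{2j}}{j!}.
\]
Let $N\to\infty$ and then $\Lambda\to\infty$.

(iii) Assume $\|\phi\|_\infty\le1$. By \eqref{erase}, $[\T_{F'}\T_F\phi]\le\E_S[\T_{F'}\phi_S]$. Since $\E|S|=O(\sqrt N)$, the sets with $|S|>N^{3/5}$ contribute $o(1)$. Fix any other $S$. By \eqref{ridge} and Proposition \ref{prop:tilt},
\[
\T_{F'}\phi_S(a)=\E\,g(bAY^{a/b,B})+o(1)
\]
uniformly in $a$, where $|g|\le1$ and $|B|\le N^{3/5}\log^4N$.

Now apply the erasure representation to the coordinates in $B$ only, and call the random set $J\subseteq B$. Integrating out these coordinates, we can write the last expectation as $\E_J\psi_J(a)$, with
\[
\psi_J(a)=\E\Big[g_J\big((a_i)_{i\in J},(\zeta_i)_{i\notin B}\big)\prod_{i\notin B}\Big(1+\frac{a_i}\sigma\frac{\zeta_i}s\Big)\Big],\qquad|g_J|\le1 .
\]
Expand the product and apply Bessel's inequality for each fixed $(a_i)_{i\in J}$. This shows that $\psi_J$ has the form in (ii) whenever $|J|\le N^{1/5}$. The remaining sets $J$ contribute $o(1)$, because $|\psi_J|\le1$ and $\E|J|=\omega|B|=O(N^{1/10}\log^4N)$.
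\end{proof}

The contraction coefficient of a tilted layer follows from the usual local asymptotic normality computation \cite{vdV}.

\begin{lemma}\label{lem:lan}
For $\beta=b$ we have $\osc(\tilde\T_F\phi)\le\big(\erf(t/\sqrt2)+o(1)\big)\osc\phi$.
\end{lemma}

\begin{proof}
It suffices to bound $\frac12\E|\ell_a-\ell_{a'}|$ along arbitrary sequences of $a,a',b$ with $N\to\infty$ and $t\le t_0$. The vectors $u=a/\sigma$ and $u'=a'/\sigma$ have Euclidean norm at most $t$ and entries $O(N^{-1/2})$. Passing to a subsequence, assume that $t\to t_*$ and that their Gram matrix converges to that of two vectors $v,v'\in\R^2$.

By Taylor's formula and Chebyshev's inequality, $\log\ell_a-u\cdot\zeta/s+\|u\|_2^2/2\to0$ in probability, and likewise for $a'$. By Lindeberg's theorem, $(\ell_a,\ell_{a'})$ converges in law to
\[
\big(e^{v\cdot G-\|v\|_2^2/2},\ e^{v'\cdot G-\|v'\|_2^2/2}\big),
\]
where $G$ is a standard Gaussian vector. The bound $\E\ell_a^2\le e^{t_0^2}$ gives uniform integrability. Hence $\frac12\E|\ell_a-\ell_{a'}|$ converges to
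\[
\TV(G+v,G+v')=\erf\Big(\frac{\|v-v'\|_2}{2\sqrt2}\Big)\le\erf(t_*/\sqrt2).\qedhere
\]
\end{proof}

\subsection{The sharp rate for wide networks}

\begin{theorem}\label{thm:main}
Let $\P=\P^{(0)}$. There is a sequence $\gamma_N\to0$, depending only on $f$, such that for all $b>0$, all $n\ge3$ and all standard layers,
\[
\|\Phi(n,0)\|\le\Gamma\Big(\erf\big(\sqrt{N/2}/\sigma\big)+\gamma_N\Big)^{n-3}.
\]
The rate is asymptotically attained by $\tanh$ networks, and
\[
\sup_{b>0}\Big|\rs(\P^{(0)})-\erf\big(\sqrt{N/2}/\sigma\big)\Big|\le\gamma_N .
\]
\end{theorem}

\begin{proof}
Let $x_j=\osc\phi_j$, which is nonincreasing by \eqref{rec0}. Suppose first that $t\le t_0$, and take $\beta=b$. After subtracting a constant from $\phi_{j-2}$, Lemma \ref{lem:semi}(iii) gives $[\phi_j]\le o(1)x_{j-2}$ for $j\ge2$. By Lemma \ref{lem:lan},
\begin{equation}\label{threeterm}
x_{j+1}\le\osc(\tilde\T_{F_{j+1}}\phi_j)+2[\phi_j]\le\vartheta x_j+\epsilon x_{j-2},\qquad j\ge2,
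\end{equation}
with $\vartheta=\erf(t/\sqrt2)+o(1)$ and $0<\epsilon=o(1)$, both independent of $j$ and of the layers.

Put $\varrho=\vartheta+\epsilon^{1/3}$, so that $\vartheta\varrho^2+\epsilon\le\varrho^3$. If $\varrho\le1$, the bound $x_j\le\varrho^{j-2}x_0$ holds for $j=0,1,2$, and \eqref{threeterm} extends it to all $j$. If $\varrho>1$, it holds for $j\ge2$ by monotonicity. In either case \eqref{reduce} gives $\|\Phi(n,0)\|\le\Gamma\varrho^{n-3}$.

For $t>t_0$ we use $\|\Phi(n,0)\|\le\Gamma$. The corresponding rate $1$ exceeds $\erf(t/\sqrt2)$ by at most $1-\erf(t_0/\sqrt2)$. Letting $t_0$ tend to infinity slowly with $N$ proves the upper bound for all $b$.

Since $N/b=ts\sqrt N$, the central limit theorem shows that the right side of \eqref{lower} differs from $\erf(t/\sqrt2)$ by a quantity that tends to zero uniformly in $t$. This proves the lower bound.
\end{proof}

\noindent{\em An example:} Fix $0<\kappa<1$ and take uniform noise. By Theorem \ref{thm:main}, the threshold amplitude for $\rs(\P^{(0)})^2\le\kappa$ satisfies
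\[
b\sim\frac{\sqrt{3N/2}}{\erf^{-1}(\sqrt\kappa)},\qquad N\to\infty .
\]
For $\kappa=0.2$ this is about $2.9\sqrt N$, whereas \eqref{VL} requires about $5.5N$.

\medskip
\noindent{\bf Remark:} For uniform noise the prefactor satisfies $\Gamma\le e^{N/(2b)}$, and it is large when $b$ is of order $\sqrt N$. It cannot be removed from the $L^2$ estimate. Indeed, by \eqref{rankone} the limiting majority network has $\|\Phi(n,0)\|=\Gamma\mu^{n-1}$, where $\mu$ is the right side of \eqref{lower}.

The prefactor is absent from the error made in truncating the MZ equation. For $\P=\P^{(0)}$ we have $\|\Q\psi\|_\infty\le\osc\psi$ and $\osc q_m\le\osc q_0$. The bound on $x_j$ in the proof then shows that, for $3\le j\le n$, the last term of \eqref{MZ} satisfies
\[
\|\G_{n+1}\Phi(n,n-j)q_{n-j}\|_\infty\le\big(\erf(t/\sqrt2)+\gamma_N\big)^{j-3}\osc q_0 .
\]
For fixed $t$ and large $N$, the number of memory terms needed for an error that is a given fraction of $\osc q_0$ is thus bounded independently of width, depth and weights.

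\subsection{Projections of higher degree}
\label{sec:degree}

Let $\P^{(d)}$ be the Mori projection onto the span of the monomials $x^U$ with $|U|\le d$. Its rank is $O(N^d)$, and $\P^{(1)}$ is the projection onto affine functions considered in \cite{VL}.

\begin{theorem}\label{thm:degree}
For uniform noise, $t\le t_0$ and every $d\ge0$,
\[
\rs(\P^{(d)})\le\Big(\sum_{j>d}\frac{t^{2j}}{j!}\Big)^{1/2}+o(1).
\]
\end{theorem}

\begin{proof}
Denote the square root by $\vartheta_d$. Take $\beta=b+1$, so that $\beta\zeta$ is uniform on $\Omega$. The functions $(x/(s\beta))^U$ are orthonormal for this law, and $\E(a+b\zeta)^U=a^U$. Hence
\[
\Pi_F\phi(a):=\langle\rho^a,\P^{(d)}(\phi\circ F)\rangle
\]
is the part of the sum \eqref{tilde} with $|U|\le d$, and $\phi_j=(\T_{F_j}-\Pi_{F_j})\phi_{j-1}$. Cauchy-Schwarz and \eqref{weights} give
\[
\|\Pi_F\phi\|_\infty\le e^{t_0^2/2}\|\phi\|_\infty,\qquad \|(\tilde\T_F-\Pi_F)\phi\|_\infty\le\vartheta_d\|\phi\|_\infty .
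\]
By Lemma \ref{lem:semi}(ii) with $J=\emptyset$, both $[\Pi_F\phi]$ and $[\tilde\T_F\phi]$ are at most $o(1)\|\phi\|_\infty$. The same holds for $[\T_{F'}\Pi_F\phi]$, because $[\T_{F'}\psi]\le[\tilde\T_{F'}\psi]+2[\psi]$. Now write
\[
\phi_j=\T_{F_j}\T_{F_{j-1}}\phi_{j-2}-\T_{F_j}\Pi_{F_{j-1}}\phi_{j-2}-\Pi_{F_j}\phi_{j-1}.
\]
Lemma \ref{lem:semi}(iii) and the bounds above give $[\phi_j]\le o(1)\|\phi_{j-2}\|_\infty$. Thus $y_j=\|\phi_j\|_\infty$ satisfies
\[
y_{j+1}\le\vartheta_dy_j+\epsilon y_{j-2},\qquad j\ge2,\qquad 0<\epsilon=o(1).
\]
The initial values $y_0,y_1,y_2$ are at most $(1+e^{t_0^2/2})^2\|\rho\|_2\|v\|_2$. The induction used for \eqref{threeterm} now bounds the growth rate by $\vartheta_d+\epsilon^{1/3}$, uniformly in the layers. Finally, $\|\Phi(n,0)v\|_2\le\lambda(\Omega)^{1/2}y_{n-1}$.
\end{proof}

\noindent{\bf Remark:} Let $b=c\sqrt N$ with $c>0$ arbitrarily small. For large $N$, any prescribed positive rate is then achieved by a projection whose degree does not depend on $N$.

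\section{Summary}
\label{sec:summary}

We identified the worst-case decay rate of the MZ memory operator for arbitrary transfer functions, which sharpens the theorem of \cite{VL} to an equivalence. For standard layers and the projection onto constants, we showed that the rate of a wide network depends asymptotically on the noise only through its variance, and that majority voting is asymptotically the slowest to forget. For uniform noise this lowers the required amplitude from order $N$ to the optimal order $\sqrt N$. Order $\sqrt N$ also suffices for multilinear projections, although it cannot suffice for all Mori projections. We have not determined the best constant in the exponent of Theorem \ref{thm:finite}, the speed at which $\gamma_N$ tends to zero, or the exact limiting rate for $d\ge1$.

\appendix
\section{Decompositions of the noise density}
\label{app}

The erasure representation follows by applying the next lemma to each coordinate.

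\begin{lemma}
If $\omega=2V\delta<1$, there are densities $\nu$ and $\nu_h$, jointly Borel in $h$ and $z$, such that $f(\cdot-h)=(1-\omega)\nu+\omega\nu_h$ for all $|h|\le\delta$.
\end{lemma}

\begin{proof}
Let $V(z)$ be the variation of $f$ on $(-\infty,z]$, and put $g(z)=\big(f(z)-V(z+\delta)+V(z-\delta)\big)_+$. Then $g\le f(\cdot-h)$ for $|h|\le\delta$. Since $\int\big(V(z+\delta)-V(z-\delta)\big)dz=2V\delta$, we have $\int g\ge1-\omega$. Take $\nu=g/\int g$ and $\nu_h=\big(f(\cdot-h)-(1-\omega)\nu\big)/\omega$.
\end{proof}

\begin{lemma}
For every $\varepsilon>0$ there is a splitting $f=pf_1+(1-p)f_0$ with $f_1\in C_c^\infty(-1,1)$ that satisfies \eqref{score} and \eqref{cost}.
\end{lemma}

\begin{proof}
Consider the zero-bias density \cite{GR}
\[
f_*(z)=s^{-2}\int_z^1yf(y)\,dy,\qquad|z|\le1 .
\]
It is Lipschitz, vanishes at $\pm1$, is positive on $(-1,1)$ and has integral one. Its derivative $-zf/s^2$ belongs to $L^2(dz/f)$. The functions $(f_*-\eta)_+$ have compact support in $(-1,1)$. As $\eta\downarrow0$, their integrals tend to one, and their derivatives $f_*'1_{\{f_*>\eta\}}$ tend to $f_*'$ in $L^2(dz/f)$ by dominated convergence. Since $1/f$ is locally bounded on $(-1,1)$, mollifying and normalizing gives a density $f_1\in C_c^\infty(-1,1)$ that satisfies \eqref{score}.

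Choose $p\in(0,1)$ with $pf_1\le f$, and set $f_0=(f-pf_1)/(1-p)$. Both densities have bounded variation, which gives the second bound in \eqref{cost}. Nonnegativity and Taylor's formula give $(f_1')^2\le2\|f_1''\|_\infty f_1$. So $\sqrt{f_1}$ is Lipschitz with compact support, and
\[
1-\Aff\big(f_1,f_1(\cdot-v)\big)=\tfrac12\big\|\sqrt{f_1}-\sqrt{f_1}(\cdot-v)\big\|_2^2\le Cv^2.\qedhere
\]
\end{proof}

\end{document}
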